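\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\bf Concomitant variables and the price of variable selection\\ without a pilot estimator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}

The adaptive BerHu estimator of Lambert-Lacroix and Zwald obtains two scales as concomitant variables of a convex program, but its oracle properties rest on weights computed from a pilot estimator. We show that the pilot cannot be absorbed in the same way. We consider all non-random criteria that are jointly convex in the residuals, the coefficients and any number of concomitant variables. The covariates are Gaussian, the errors have finite Fisher information, and guarantees are required of every minimizer. If such a criterion is consistent in variable selection, it fails to be root-$n$ consistent at almost every parameter with a given non-empty support. If it only has to delete a given null variable with limiting probability $\Pb[|\mathcal N(0,1)|\le z]$, the best worst-case asymptotic risk for that coefficient is exactly $1+z^2$ times the risk of the best unpenalized convex loss. For errors with finite variance and unknown scale, we also find the best risk for a large coefficient, up to null sets of parameters. It is approached by letting the loss and the penalty share one concomitant variable. For double exponential errors this halves the squared bias of the lasso. For Gaussian errors we give a lower bound with a sharp constant that holds in any dimension.

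\section{Introduction}

Robust regression and variable selection both involve quantities that must be adapted to the data. Huber \cite{Hub81} observed that one of them, the scale of the errors, can be made a further variable of a convex criterion. It is then called a concomitant variable, and no preliminary fit is needed to estimate it. In \cite{Owe07}, the author treats the scale of the BerHu penalty in the same way. The device also underlies the square-root and scaled lasso \cite{BCW11,SZ12}, and a general framework for it is given in \cite{CM18}.

In \cite{LZ12}, Lambert-Lacroix and Zwald combine Huber's criterion with an adaptive BerHu penalty, each with its own concomitant scale. Their Theorem~2 gives the oracle properties: the true model is selected with probability tending to one, and the non-zero coefficients are asymptotically normal without bias. As in the adaptive lasso \cite{Zou06}, the weights of the penalty come from a root-$n$ consistent pilot estimator. It is natural to ask whether more concomitant variables could remove this first stage too.

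The negative results that we know of concern a loss to which a separate penalty is added. Fan and Li \cite{FL01} conjectured that the lasso is not an oracle procedure, and Zou \cite{Zou06} proved it, building on \cite{KF00}. For least squares with general convex penalties, \cite{Bel18} bounds the prediction error from below by a noise barrier and a large signal bias, and \cite{CM22} gives lower bounds when $p$ is proportional to $n$. Once the loss and the penalty share a concomitant variable, the effective loss changes with the coefficients and these results no longer apply. In \cite{LP08}, the authors show that every estimator with consistent selection has a large risk along parameters that move with $n$. This holds for the adaptive BerHu estimator as well, so it does not distinguish one stage from two. Finally, \cite{FKXS24} identifies the smallest asymptotic variance factor $1/I^*$ of an unpenalized convex M-estimator.

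In this paper we answer the question for Gaussian covariates and errors with finite Fisher information. No jointly convex criterion has the oracle properties, even when the law of the errors is known. We also find the exact price of a given probability of deleting a variable. For small fixed coefficients, nothing improves on a lasso with the best convex loss. For large coefficients the answer is different. A shared concomitant variable gives a strict improvement for every non-Gaussian log-concave error law, and we determine how large it can be when the scale is unknown.

Section~2 defines the criteria and describes our construction. Section~3 states the results, and Section~4 evaluates them for two error laws of \cite{LZ12}. The proofs are in the Appendix.

\section{Convex criteria with concomitants}

\subsection{The model and the criteria}

We observe $\X$ and
\[
y=\alpha^*\mathbf 1+\X\beta^*+\sigma\eps\in\R^n,\qquad \beta^*\in\R^p,\quad\sigma>0 .
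\]
The intercept $\alpha^*$ is fixed, and so is $p$ except in Theorem~\ref{th:hd}. We use the following assumptions.
\begin{description}
\item[(D)] The rows of $\X$ are independent $\mathcal N_p(0,V)$ vectors, independent of $\eps$, and $V$ is positive definite.
\item[(E1)] The $\eps_i$ are i.i.d. with an absolutely continuous density $f$, and $\ell=-f'/f$ belongs to $L^2(f)$.
\item[(E2)] The $\eps_i$ have mean $0$ and variance $1$.
\end{description}
Under {\bf(D)}, the design conditions of \cite{LZ12} hold almost surely. Theorems~\ref{th:oracle} and~\ref{th:small} do not use {\bf(E2)}, so they require no moment of the errors.

A \emph{convex criterion} is a sequence of non-random convex functions $G_n:\R^n\times\R^p\to[0,\infty)$. Its estimators are the minimizers of
\[
\beta\longmapsto G_n(y-\X\beta,\beta).
\]
We suppose that, for $n$ large, they almost surely form a non-empty bounded set. Partial minimization preserves convexity, so this covers
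\[
G_n(r,\beta)=\inf_{\alpha,\theta}\ \{\mathcal L_n(r-\alpha\mathbf 1,\theta)+P_n(\beta,\theta)\}
\]
with $\mathcal L_n$ and $P_n$ jointly convex and $\theta$ of any dimension. The criterion of \cite{LZ12} with non-random weights is an example, in which $\theta$ consists of the two scales.

We assume no smoothness, symmetry or separability. The function $G_n$ may depend on $V$ and $f$, and its dependence on $n$ is arbitrary. The essential restriction is that the data enter only through the residuals, with convexity in $(r,\beta)$ jointly. Folded concave penalties are therefore excluded, as are criteria that use $\X$ in some other way.

\subsection{Measuring selection and estimation}

As in Theorem~2 of \cite{LZ12}, our statements concern every minimizer. Fix an index $j$, let $\nu_j^2=(V^{-1})_{jj}$, and put
\[
Z_{n,j}=\max_{\hat\beta}\frac{\sqrt n\,|\hat\beta_j-\beta^*_j|}{\sigma\nu_j},\qquad
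R_j(\beta^*,\sigma)=\lim_{H\to\infty}\limsup_{n\to\infty}\E\left[Z_{n,j}^2\wedge H^2\right],
\]
where $\hat\beta$ ranges over the minimizers. If $Z_{n,j}$ has a limit law, $R_j$ is the second moment of that law. The parameter $(\beta^*,\sigma)$ does not move with $n$.

Let $N$ be a standard normal variable with distribution function $\Phi$, and let $\Pi(z)=\Pb[|N|\le z]$ for $0\le z\le\infty$. Let $E_j$ be the event that $\hat\beta_j=0$ for all minimizers. If $\beta^0_j=0$, we say that the criterion \emph{deletes variable $j$ at level $z$} at $(\beta^0,\sigma)$ when
\[
\liminf_{n\to\infty}\Pb_{\beta^0,\sigma}[E_j]\ge\Pi(z).
\]
Under the assumptions of \cite{LZ12}, the adaptive BerHu estimator achieves $z=\infty$ with a bounded function $R_j$.

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and the norm of $L^2(f)$, and $\|\cdot\|_2$ for the Euclidean norm. Let $\CC\subset L^2(f)$ be the closed convex cone of non-decreasing functions. Let $\ell^*$ be the projection of $\ell$ on $\CC$ and $I^*=\|\ell^*\|^2>0$. This is the information introduced in \cite{FKXS24}. It equals the Fisher information when $f$ is log-concave. Under {\bf(E2)}, let $\iota(t)=t$ and
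\begin{equation}\label{eq:kappa}
\kappa(z)=\sup_{a\in\CC,\ a\neq0}\ \frac{\ip a\ell^2}{\|a\|^2+z^2\ip a\iota^2}.
\end{equation}
Integration by parts gives $\ip a\ell\ge0$ on $\CC$, and $\kappa(0)=I^*$.

\subsection{A criterion with a shared concomitant}

Let $F$ be the distribution function of the errors. A \emph{regular score} is a function $a=\varphi\circ F$, where $\varphi\neq0$ is Lipschitz, non-decreasing and has integral zero on $[0,1]$. Regular scores are dense among the centered elements of $\CC$, and they satisfy $\ip a\ell>0$. The associated dispersion of Jaeckel \cite{Jae72} is
\[
D_a(r)=\sum_{i=1}^n\left\{\varphi\Big(\frac i{n+1}\Big)-\bar\varphi_n\right\}r_{(i)},
\]
where $r_{(1)}\le\dots\le r_{(n)}$ and $\bar\varphi_n$ is the mean of the $\varphi(i/(n+1))$. It is non-negative, convex, positively homogeneous and invariant under shifts. We use the rank-based lasso
\begin{equation}\label{eq:lasso}
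D_a(r)+\lambda_n\sqrt n\,|\beta_j|/\nu_j .
\end{equation}

Under {\bf(E2)}, take regular scores $a_1,a_2$ and constants $0<z_1<z_2$ and $\gamma>0$. Put
\[
\mathcal L^{(1)}(r)=\frac{D_{a_1}(r)}{\E D_{a_1}(\eps)},\qquad
\mathcal L^{(2)}(r)=\frac{D_{a_2}(r)}{(1+\gamma/\sqrt n)\,\E D_{a_2}(\eps)},\qquad
P^{(i)}(\beta)=\frac{z_i|\beta_j|}{\nu_j\sqrt n},
\]
and $G^{(i)}=\mathcal L^{(i)}+P^{(i)}$. Our criterion is
\begin{equation}\label{eq:max}
G^{(1)}\vee G^{(2)}=\min_{\theta\in\R}\left\{\big[(\mathcal L^{(1)}+\theta)\vee\mathcal L^{(2)}\big]+\big[(P^{(1)}-\theta)\vee P^{(2)}\big]\right\}.
\end{equation}
The minimum is reached at $\theta=\mathcal L^{(2)}-\mathcal L^{(1)}$. Thus \eqref{eq:max} consists of a loss and a penalty with one scalar concomitant in common. We shall choose $a_1$ close to the least squares score $\iota$. The first piece then decides whether the variable is deleted, and the second piece estimates its coefficient when it is large.

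\section{Oracle properties and their price}

The first theorem shows that a convex criterion cannot even combine consistent selection with the root-$n$ rate.

\begin{theorem}\label{th:oracle}
Assume {\bf(D)} and {\bf(E1)}, and fix $\sigma$. Suppose that, for every $\beta^*\in\R^p$, all the minimizers of a convex criterion have the support of $\beta^*$ with probability tending to one. Let $\CA\subset\{1,\dots,p\}$ be non-empty. Then, for Lebesgue almost every $\beta^*$ with support $\CA$ and every $j\in\CA$, the sequence $Z_{n,j}$ is not bounded in probability.
\end{theorem}

We now make the conflict quantitative. In the rest of the paper, $\beta^0$ is a vector with $\beta^0_j=0$, and $d$ is the $j$-th column of $V^{-1}$ divided by $\nu_j$. The $j$-th coordinate of $\beta^0+bd$ is thus $b\nu_j$.

\begin{theorem}\label{th:small}
Assume {\bf(D)} and {\bf(E1)}.

(i) If a convex criterion deletes variable $j$ at level $z\in[0,\infty]$ at $(\beta^0,\sigma)$, then
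\[
\liminf_{\eta\downarrow0}\ \frac1{2\eta}\int_{-\eta}^{\eta}R_j(\beta^0+bd,\sigma)\,db\ \ge\ \frac{1+z^2}{I^*}.
\]

(ii) Let $z<\infty$ and $\delta>0$. There is a criterion \eqref{eq:lasso} that deletes variable $j$ at level $z$ at every $(\beta^0,\sigma)$ and satisfies $R_j\le(1+z^2)/I^*+\delta$ everywhere. If $V$ is diagonal, one convex criterion does this for all $j$ at once.
\end{theorem}

For $z=0$, part (i) extends the bound of \cite{FKXS24} from sums of convex losses to all convex criteria. For $z>0$, it says that concomitant variables are of no help in the worst case. They can help for large coefficients, and the next theorem says by how much.

\begin{theorem}\label{th:large}
Assume {\bf(D)}, {\bf(E1)} and {\bf(E2)}, and let $z<\infty$.

(i) If a convex criterion deletes variable $j$ at level $z$ at $(\beta^0,\sigma)$ for every $\sigma>0$, then for almost every $(b,\sigma)\in(0,\infty)^2$,
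\begin{equation}\label{eq:ae}
\tfrac12\left\{R_j(\beta^0+bd,\sigma)+R_j(\beta^0-bd,\sigma)\right\}\ \ge\ \frac1{\kappa(z)}.
\end{equation}

(ii) For every $\delta>0$ there are a criterion \eqref{eq:max} and a constant $b_0$ with the following properties. The criterion deletes variable $j$ at level $z$ at every $(\beta^0,\sigma)$, and $R_j(\beta^*,\sigma)\le1/\kappa(z)+\delta$ whenever $|\beta^*_j|\ge b_0\sigma$.

(iii) If $p=1$ and the criterion in (i) has the form $\mathcal L_n(r)+P_n(\beta)$, then \eqref{eq:ae} holds with $(1+z^2)/I^*$ on the right.
\end{theorem}

Taking $a=\ell^*$ in \eqref{eq:kappa} shows that $1/\kappa(z)<(1+z^2)/I^*$ whenever $z>0$ and $\ell^*$ is not linear. This includes all non-Gaussian log-concave densities satisfying our assumptions. By part (iii), for $p=1$ the gain is out of reach if the loss and the penalty have separate concomitants, as they do in \cite{Owe07}. The construction in (ii) depends on $f$ and treats one prescribed variable. Its role is to show that \eqref{eq:ae} cannot be improved.

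For Gaussian errors, the dimension and the level can grow with $n$.

\begin{theorem}\label{th:hd}
Assume {\bf(D)} and standard normal errors, and let $p$, $V$, $j$ and $\beta^0$ depend on $n$ in any way. Let $\delta_n\to0$ with $\log(1/\delta_n)=o(n)$. Suppose that a convex criterion satisfies $\Pb_{\beta^0,\sigma}[E_j]\ge1-\delta_n$ for all $\sigma\in[1,2]$. Then
\[
\int_1^2\!\!\int_1^2\E_{\beta^0+bd,\sigma}\left[Z_{n,j}^2\right]db\,d\sigma\ \ge\ (2-o(1))\log(1/\delta_n).
\]
The constant $2$ is attained for $p=1$ by the square-root lasso.
\end{theorem}

In particular, if $p\to\infty$ and $\log p=o(n)$, a false selection probability of $1/p$ costs asymptotically a factor of at least $2\log p$ in this averaged risk.

\section{Two examples}

Models~1 and~3 in the simulations of \cite{LZ12} have Gaussian and double exponential errors. In the Gaussian case $\ell=\iota$, so $I^*=1$ and $1/\kappa(z)=1+z^2$.

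For the double exponential law with variance one, $\ell=\sqrt2\,\mathrm{sign}$ and $I^*=2$. We have $\int_t^\infty(\iota-\ell/2)f=|t|f(t)/\sqrt2\ge0$ for all $t$. Hence $\ip a\iota\ge\ip a\ell/2$ on $\CC$. The reciprocal of the ratio in \eqref{eq:kappa} is therefore at least $1/2+z^2/4$, with equality at $a=\ell$. The optimal risks are as follows.
\begin{center}
\begin{tabular}{lccc}
Errors & no selection & worst case & large coefficient\\ \hline
Gaussian & $1$ & $1+z^2$ & $1+z^2$\\
Double exponential & $1/2$ & $1/2+z^2/2$ & $1/2+z^2/4$\\ \hline
\end{tabular}
\end{center}
For a deletion probability of $95\%$, the second row reads $0.50$, $2.42$ and $1.46$.

\section{Appendix}

\subsection{Reduction to one coefficient}

Let $\beta^*=\beta^0+bd$ and $x=\X d$. Since $d^TVd=1$ and $(Vd)_k=0$ for $k\ne j$, the vector $x$ is standard normal and independent of the other columns $\X_{-j}$. Put
\[
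g(r,c)=\inf_{v\in\R^p,\ v_j=0}G_n(\alpha^*\mathbf 1+r-\X v,\ \beta^0+cd+v).
\]
This function is finite and convex on $\R^n\times\R$. It is random only through $\X_{-j}$, and it does not depend on $(b,\sigma)$. A convex function with a non-empty bounded set of minimizers is coercive. Consequently, the numbers $\hat\beta_j/\nu_j$ are exactly the minimizers of
\begin{equation}\label{eq:profile}
c\longmapsto g(\sigma\eps+(b-c)x,\ c).
\end{equation}

To rule out superefficiency we average over the parameter, a classical idea of Le Cam (see \cite{vdV98}, Chapter~8). In the lower bounds, $(b,\sigma)$ is drawn independently of $(\X,\eps)$. Its law does not depend on $n$, and $b$ has a density given $\sigma$.

Let $(\psi,\mu)$ be the subgradient of least norm of $g$ at $(r,c)$. If $\psi\neq0$, put $u=\psi/\|\psi\|_2$ and $\Lambda=\mu/\|\psi\|_2$. If $\psi=0$, put $u=0$, with $\Lambda=+\infty$ when $\mu\ge0$ and $\Lambda=-\infty$ otherwise. Unless another point is specified, $u$ and $\Lambda$ are evaluated at $(\sigma\eps,b)$. Functions of one variable act on vectors coordinatewise. Define
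\[
[\phi]=\frac{u^T\phi(\eps)}{\sqrt n}\quad(\phi\in L^2(f)),\qquad
m_n=\frac{1+\Lambda^2}{[\ell]^2},
\]
with $m_n=\infty$ if $[\ell]\le0$. Lemma~\ref{le:error} bounds the risk from below in terms of $m_n$.

The deletion of the variable is governed by the thresholds
\[
\zeta_\pm(r)=\inf\left\{\frac{\|r'-r\|_2}{|c|}:\ \pm c>0,\ g(r',c)\le g(r,0)\right\}\in[0,\infty]
\]
(Lemma~\ref{le:delete}). We write $\zeta=\zeta_{\mathrm{sign}(b)}$. The two sets of quantities are linked as follows: for any $r_0\in\R^n$,
\begin{equation}\label{eq:link}
\|r_0-\sigma\eps\|_2<|b|\,\zeta(r_0)\quad\Longrightarrow\quad |b|\,|\Lambda|\ge u^T(r_0-\sigma\eps).
\end{equation}
Indeed, the left side gives $g(r_0,0)<g(\sigma\eps,b)$, and the subgradient inequality then gives $\psi^T(r_0-\sigma\eps)<\mu b$.

Finally, let $\CC^*=\{\phi:\ip\phi a\ge0\text{ for all }a\in\CC\}$. By Chebyshev's association inequality, it contains the centered elements of $\CC$. We call $(\phi,q)$ \emph{admissible} if $\phi-\ell\in\CC^*$, $q\in\CC^*$ and $\|q\|=1$. We then put
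\[
\Psi(\lambda)=\left(\|\phi\|^2-\frac{\lambda^2}{1+\lambda^2}\ip\phi q^2\right)^{-1},\qquad 0\le\lambda<\infty,
\]
and extend $\Psi$ to $\lambda=\infty$ by monotonicity. Note that $\phi\ne0$, because $\ip\phi{\ell^*}\ge I^*$.

The projection property gives $\ell^*-\ell\in\CC^*$. Since $\CC$ contains the constants, $\ell^*$ is centered. Hence
\begin{equation}\label{eq:pair}
(\phi,q)=(\ell^*,\ell^*/\sqrt{I^*})\quad\text{is admissible, with}\quad\Psi(\lambda)=(1+\lambda^2)/I^*.
\end{equation}

\subsection{Proof of Theorem~\ref{th:oracle}}

The restriction of $G_n$ to vectors supported in $\CA$ is a convex criterion for the design $\X_\CA$. When $\beta^*$ is supported in $\CA$, the two criteria have the same minimizers with probability tending to one. We may therefore suppose that $\CA=\{1,\dots,p\}$. By Fubini's theorem, it suffices to fix $j$ and $\beta^0$ and to treat almost every point of the line $\beta^0+\R d$.

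Suppose that $Z_{n,j}$ is bounded in probability for every $b$ in a bounded set of positive measure, and draw $b$ uniformly from this set. By Fatou's lemma and dominated convergence, $Z_{n,j}$ is still bounded in probability.

By Lemma~\ref{le:delete}, both $\zeta_+(\sigma\eps)$ and $\zeta_-(\sigma\eps)$ tend to infinity in probability. Use the pair \eqref{eq:pair}. Given $t>0$, choose $\lambda$ with $\Psi(\lambda)>t$. Apply Lemma~\ref{le:compare} with $T\in C_c^\infty(\R)$, which is possible since these functions are dense in $L^2(f)$. For each $b$, the law of the vector $r_0$ of that lemma is contiguous to the law of $\sigma\eps$ by Lemma~\ref{le:perturb}(b). Both vectors are independent of $g$. Hence $\Pb[\zeta(r_0)\ge\lambda]\to1$, and so $\Pb[m_n>t]\to1$.

Thus $m_n\to\infty$ in probability. Lemma~\ref{le:error} gives $Z_{n,j}\to\infty$ in probability, a contradiction. $\blacksquare$

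\subsection{Proof of Theorem~\ref{th:small}}

Let $b$ be uniform on $[-\eta,\eta]$. The law of $\zeta(\sigma\eps)$ does not depend on $\eta$. We work along a subsequence on which it converges to the law of a variable $\xi$ with values in $[0,\infty]$. Lemma~\ref{le:delete} gives $\E\,\Pi(\xi)\ge\Pi(z)$.

Use the pair \eqref{eq:pair}, and let $\lambda<\infty$ and $t<\Psi(\lambda)$. Lemma~\ref{le:compare} with $T\in C_c^\infty(\R)$ and Lemma~\ref{le:perturb}(b) give
\[
\Pb[m_n>t]\ \ge\ \Pb[\zeta(\sigma\eps)\ge\lambda]-C_T\lambda\eta/\sigma-o(1),
\]
where $T$ does not depend on $\eta$. The probability on the right equals $1$ if $\lambda=0$. In all cases its lower limit is at least $\Pb[\xi>\lambda]$. Since $\Psi$ is continuous and non-decreasing, optimizing over $\lambda$ yields
\begin{equation}\label{eq:dom}
\liminf_{\eta\downarrow0}\ \liminf_n\ \Pb[m_n>t]\ \ge\ \Pb[\Psi(\xi)>t]\qquad\text{for all }t>0.
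\end{equation}
Integrate over $t\in(0,K)$. Fatou's lemma and Lemma~\ref{le:error} show that the lower limit in (i) is at least $\E[\Psi(\xi)\wedge K]$. Let $K\to\infty$. By Lemma~\ref{le:jensen}, $\E\,\Psi(\xi)\ge\Psi(z)$, which proves (i).

Part (ii) follows from Lemma~\ref{le:rank}, with $a$ close to $\ell^*$ and $\lambda_n=z\|a\|$. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:large}}

{\bf Step 1.} We prove (i). The function $2\ip a\ell-\|a\|^2-z^2\ip a\iota^2$ is continuous and strongly concave, so it has a maximizer $a_z$ on $\CC$. Optimizing along rays shows that its maximum is
\[
\kappa(z)=\|a_z\|^2+z^2\ip{a_z}\iota^2 .
\]
Put $\phi=a_z+z^2\ip{a_z}\iota\,\iota$. The first order condition gives $\phi-\ell\in\CC^*$, so $(\phi,\iota)$ is admissible. Moreover,
\[
\ip\phi\iota=(1+z^2)\ip{a_z}\iota,\qquad \|\phi\|^2=\|a_z\|^2+(2z^2+z^4)\ip{a_z}\iota^2 .
\]
Hence $\Psi(z)=1/\kappa(z)$.

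Let $B\subset(0,\infty)^2$ be bounded and of positive measure. Draw $(|b|,\sigma)$ uniformly from $B$ and give $b$ an independent fair sign. Along a subsequence, $\zeta(\sigma\eps)$ converges in law to some $\xi$. Lemma~\ref{le:delete} and Fatou's lemma give $\E\,\Pi(\xi)\ge\Pi(z)$.

Apply Lemma~\ref{le:compare} with $T=\rho\iota$ and $\rho<1$ close to $1$. Then
\[
r_0=\big(\sigma+\rho\lambda|b|/\sqrt n\big)\eps .
\]
By continuity of translations in $L^1$, the law of $(b,\sigma+\rho\lambda|b|/\sqrt n)$ tends in total variation to that of $(b,\sigma)$. Therefore $\Pb[m_n>t]\ge\Pb[\zeta(\sigma\eps)\ge\lambda]-o(1)$ whenever $t<\Psi(\lambda)$. This gives \eqref{eq:dom} without the limit in $\eta$. As before, we deduce that the mean over $B$ of the left side of \eqref{eq:ae} is at least $\Psi(z)$. Since $B$ is arbitrary, (i) follows.

{\bf Step 2.} We prove (iii), with the same law for $(b,\sigma)$. Here $g(r,c)=g_1(r)+g_2(c)$, and $g_1$ is almost surely differentiable at $\sigma\eps$, with gradient $\psi$. If $\psi=0$, then $m_n=\infty$.

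Suppose that $\psi\ne0$ and $b>0$, and let $s>|\Lambda|$. The right derivative of $g_2$ at $0$ is at most $\mu$. So $g$ decreases from $(\sigma\eps,0)$ in the direction $(-su,1)$, and $\zeta_+(\sigma\eps)\le s$. The case $b<0$ is symmetric. Thus $|\Lambda|\ge\zeta(\sigma\eps)$.

Lemma~\ref{le:mono} gives $[\ell]\le[\ell^*]+o_P(1)\le\sqrt{I^*}+o_P(1)$. Hence $m_n\ge(1+\zeta(\sigma\eps)^2)/(I^*+o_P(1))$. We conclude by Lemmas~\ref{le:error} and~\ref{le:jensen}, the latter for the pair \eqref{eq:pair}.

{\bf Step 3.} We prove (ii). Centering $a$ can only increase the ratio in \eqref{eq:kappa}. We can therefore choose $z_2>z$ and a regular score $a_2$ such that
\begin{equation}\label{eq:a2}
\frac{\|a_2\|^2+z_2^2\ip{a_2}\iota^2}{\ip{a_2}\ell^2}\le\frac1{\kappa(z)}+\frac\delta2 .
\end{equation}
Then choose $z_1\in(z,z_2)$, and a regular score $a_1$ so close to $\iota$ that $z'=z_1\ip{a_1}\iota/\|a_1\|$ exceeds $z$.

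The expected $L^1$ distance between the empirical quantile function and $F^{-1}$ tends to zero. Hence $\E D_{a_i}(\eps)/n\to\ip{a_i}\iota>0$. So $G^{(i)}$ is a positive multiple of a criterion \eqref{eq:lasso} with $\lambda_n\to z_i\ip{a_i}\iota$. By Lemma~\ref{le:rank}, $G^{(1)}$ deletes variable $j$ at level $z'$, and the risk of $G^{(2)}$ is bounded by \eqref{eq:a2}.

Let
\[
\Delta_n=\sqrt n\left(\frac{D_{a_2}(\eps)}{\E D_{a_2}(\eps)}-\frac{D_{a_1}(\eps)}{\E D_{a_1}(\eps)}\right).
\]
The dispersions are Lipschitz in each coordinate, uniformly in $n$. The Efron--Stein inequality thus gives $\E\Delta_n^2\le C_0$ for $n$ large. Write $\beta=\beta^*+\sigma h/\sqrt n$. By the expansion \eqref{eq:jaeckel} below, uniformly for bounded $h$,
\[
\frac{\sqrt n}\sigma\big(G^{(2)}-G^{(1)}\big)(y-\X\beta,\beta)=\Delta_n-\gamma+(z_2-z_1)\frac{|\beta_j^*|}{\sigma\nu_j}+o_P(1).
\]
The minimizers of both pieces have $h=O_P(1)$. If one piece is the larger one on its own set of minimizers, then this set is also the set of minimizers of \eqref{eq:max}.

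When $\beta^*_j=0$, it follows that $\liminf\Pb[E_j]\ge\Pi(z')-C_0/\gamma^2$. We fix $\gamma$ so that this exceeds $\Pi(z)$. When $|\beta_j^*|\ge b_0\sigma$, the minimizers are those of $G^{(2)}$ outside an event $\Omega_n$. The upper limit of $\Pb[\Omega_n]$ is at most $C_0/\{(z_2-z_1)b_0/\nu_j-\gamma\}^2$ for $b_0$ large.

It remains to control the error on $\Omega_n$. Let $G^{(i)}$ be the larger piece at $h=0$. At any minimizer of \eqref{eq:max}, $G^{(i)}$ is at most its value at $h=0$. By \eqref{eq:jaeckel} and convexity,
\[
Z_{n,j}\le C_1\big(1+\|S_{n,a_1}\|_2+\|S_{n,a_2}\|_2\big)+o_P(1),
\]
where $C_1$ does not depend on $(\beta^*,\sigma)$. Hence $\limsup_n\E[Z_{n,j}^4\wedge H^4]\le C_2$, uniformly in $H$ and $(\beta^*,\sigma)$. By the Cauchy--Schwarz inequality, $\Omega_n$ contributes at most $(C_2\limsup\Pb[\Omega_n])^{1/2}$ to $R_j$. This is less than $\delta/2$ for $b_0$ large. $\blacksquare$

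\subsection{Proof of Theorem~\ref{th:hd}}

Let $(b,\sigma)$ be uniform on $[1,2]^2$. Fix $\rho\in(0,1)$ and $C>1$. Put $\lambda_n=\rho\sqrt{2\log(1/\delta_n)}$ and $H_n=C\lambda_n=o(\sqrt n)$.

{\bf Step 1.} By Lemma~\ref{le:delete}, $\E[1-\Phi(\zeta_+(\sigma\eps))]\le\delta_n$. Therefore
\[
\Pb[\zeta_+(\sigma\eps)\le\lambda_n]\le\frac{\delta_n}{1-\Phi(\lambda_n)}\to0 .
\]
The same holds at $r_0=(\sigma+\rho\lambda_nb/\sqrt n)\eps$, since the shift of $\sigma$ tends to zero. With probability tending to one, $\rho\|\eps\|_2<\sqrt n$. Then \eqref{eq:link} and $\ell=\iota$ give $|\Lambda|\ge\rho\lambda_n[\ell]$. Hence $\Pb[m_n\ge\rho^2\lambda_n^2]\to1$.

{\bf Step 2.} We show that inequality \eqref{eq:tail} of Lemma~\ref{le:error} holds uniformly for $0<h\le H_n$. For $|h|\le H_n$, put $s=h/\sqrt n$ and $k=\sqrt{1-s^2}$. The vectors $\eps'=k\eps+sx$ and $x'=kx-s\eps$ are independent and standard normal, and $x=s\eps'+kx'$.

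In the proof of that lemma, take $c_h=b-\sigma s/k$, which is at distance at least $\sigma|h|/\sqrt n$ from $b$. The corresponding residual is $(\sigma/k)\eps'$. The law of $(c_h,\sigma/k)$ tends to that of $(b,\sigma)$ in total variation, uniformly in $h$. Thus, uniformly in $h$,
\[
\Pb[\Gamma_h\ge0]=\E\,\Phi\big((\Lambda-h[\ell])/k\big)+o(1)=\E\,\Phi(\Lambda-h[\ell])+o(1),
\]
and \eqref{eq:tail} follows as in the lemma. Integrate it against $2h\,dh$ and use \eqref{eq:trunc} with $K=\rho^2\lambda_n^2$. We get
\[
\E Z_{n,j}^2\ge\rho^2\lambda_n^2-\lambda_n^2/C^2-o(\lambda_n^2).
\]
Letting $C\to\infty$ and $\rho\to1$ proves the bound.

{\bf Step 3.} Take $p=1$, $V=1$, $\alpha^*=0$ and $G_n(r,\beta)=\|r\|_2+z_n|\beta|$, where $\Pi(z_n)=1-\delta_n$. Then $z_n^2\sim2\log(1/\delta_n)$. The variable is deleted when $|x^Ty|<z_n\|y\|_2$, which has probability $1-\delta_n$ if $\beta^*=0$.

Let $\tilde\beta$ be the least squares estimator and $\hat r=y-x\hat\beta$. Optimality gives $|\hat\beta-\tilde\beta|\le z_n\|\hat r\|_2/\|x\|_2^2$ and $\|\hat r\|_2\le\|y\|_2$. By Pythagoras' theorem,
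\[
\|\hat r\|_2^2\le\sigma^2\|\eps\|_2^2+z_n^2\|y\|_2^2/\|x\|_2^2 .
\]
The inverse moments of the $\chi^2_n$ law and $z_n^2=o(n)$ now give $n\E(\hat\beta-\tilde\beta)^2\le\sigma^2z_n^2(1+o(1))$, uniformly on $[1,2]^2$. Since $n\E(\tilde\beta-b)^2=O(1)$, the constant $2$ is attained. $\blacksquare$

\subsection{Technical lemmas}

We use two standard facts (see \cite{vdV98}, Chapters~6, 7 and~14). The total variation distance between $n$-fold products is at most $\sqrt n$ times the $L^2$ distance between the square roots of the densities. In a family differentiable in quadratic mean at $0$, the products with parameters $h/\sqrt n$ and $0$ are mutually contiguous.

\begin{lemma}\label{le:perturb}
Let $h\in\R$.

(a) The total variation distance between the laws of $(x,\eps+hx/\sqrt n)$ and $(x+h\ell(\eps)/\sqrt n,\eps)$ tends to zero.

(b) If $T\in C_c^\infty(\R)$, the law of $\eps+hT(\eps)/\sqrt n$ is contiguous to that of $\eps$. Their total variation distance is at most $C_T|h|$ once $|h|/\sqrt n$ is small enough.
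\end{lemma}

{\bf Proof.} By {\bf(E1)}, $\sqrt f$ belongs to the Sobolev space $H^1(\R)$, with derivative $-\ell\sqrt f/2$. For $w\in H^1(\R)$, the $L^2$ norm of $w(\cdot-s)-w+sw'$ is $o(s)$ and is at most $2|s|\,\|w'\|_{L^2}$.

In (a), one observation has density $\Phi'(x)f(r-tx)$ or $\Phi'(x-t\ell(r))f(r)$, with $t=h/\sqrt n$. By the preceding remark and dominated convergence, both families are differentiable in quadratic mean at $t=0$, with the same score $x\ell(r)$. The square roots of the two densities are thus at distance $o(t)$, which gives (a).

For (b), let $\chi_t$ be the inverse of $r\mapsto r+tT(r)$ for small $t$. The square root of the density of $\eps_1+tT(\eps_1)$ is $U_t\sqrt f$, where $U_tw=(w\circ\chi_t)\sqrt{\chi_t'}$. For $w\in C_c^\infty$, the map $t\mapsto U_tw$ is continuously differentiable in $L^2$, with derivative bounded by a constant times $\|w\|_{H^1}$. By density, the resulting Lipschitz bound and the differentiability at $0$ extend to $w=\sqrt f$. $\blacksquare$

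\begin{lemma}\label{le:error}
Let $W_n=(\Lambda+N)/[\ell]$ if $[\ell]>0$ and $W_n=\infty$ otherwise, with $N$ independent of all the other variables. For every $h>0$,
\begin{equation}\label{eq:tail}
\Pb[Z_{n,j}\ge h]\ge\Pb[|W_n|\ge h]-o(1).
\end{equation}
Consequently, $Z_{n,j}\to\infty$ in probability if $m_n$ does. Moreover, for every $K>0$,
\[
\E\,R_j(\beta^0+bd,\sigma)\ge\limsup_n\E[m_n\wedge K].
\]
\end{lemma}

{\bf Proof.} For $h\in\R$, put $c_h=b-\sigma h/\sqrt n$. Let $\Gamma_h=\mu-x^T\psi$, with $(\psi,\mu)$ evaluated at $(\sigma\eps+(b-c_h)x,c_h)$. This is a subgradient of \eqref{eq:profile} at $c_h$. We have $\Gamma_h\ge0$ exactly when $x^Tu\le\Lambda$ at that point.

The law of $(c_h,\sigma)$ tends to that of $(b,\sigma)$ in total variation. The objects $g$, $(b,\sigma)$ and $(x,\eps)$ are independent. So Lemma~\ref{le:perturb}(a) gives
\[
\Pb[\Gamma_h\ge0]=\Pb\big[x^Tu+h[\ell]\le\Lambda\big]+o(1)=\E\,\Phi(\Lambda-h[\ell])+o(1),
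\]
where $u$ and $\Lambda$ are now evaluated at $(\sigma\eps,b)$ and are independent of $x$.

For $h>0$, convexity gives $\Gamma_h\le\Gamma_{-h}$. The events $\{\Gamma_h\ge0\}$ and $\{\Gamma_{-h}<0\}$ are therefore disjoint, and each implies $Z_{n,j}\ge h$. Hence
\[
\Pb[Z_{n,j}\ge h]\ge\E\big\{\Phi(\Lambda-h[\ell])+\Phi(-\Lambda-h[\ell])\big\}-o(1).
\]
The expression in braces is the conditional probability of $|W_n|\ge h$ if $[\ell]>0$, and is at least $1$ otherwise. This proves \eqref{eq:tail}. Conditionally, $W_n$ is infinite or is Gaussian with second moment $m_n$, which gives the second claim.

A Gaussian variable $W$ satisfies $\E W^4\le3(\E W^2)^2$, and $w\wedge H^2\ge w-w^2/(4H^2)$ for $w\ge0$. Apply these facts conditionally, after scaling $W_n$ down to second moment $m_n\wedge K$. We obtain
\begin{equation}\label{eq:trunc}
\E[W_n^2\wedge H^2]\ge\E[m_n\wedge K]-K^2/H^2 ,
\end{equation}
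the conditional inequality being trivial when $W_n=\infty$. Now integrate \eqref{eq:tail} against $2h\,dh$ on $(0,H)$ and apply the reverse Fatou lemma in $(b,\sigma)$. Letting $H\to\infty$ gives the last claim. $\blacksquare$

\begin{lemma}\label{le:delete}
For every $n$ and every fixed $\sigma$,
\[
\Pb_{\beta^0,\sigma}[E_j]\le\tfrac12\,\E\big[\Pi(\zeta_+(\sigma\eps))+\Pi(\zeta_-(\sigma\eps))\big].
\]
\end{lemma}

{\bf Proof.} Condition on $g$ and $r=\sigma\eps$. Since $r$ has a density, almost surely $g(\cdot,0)$ has a gradient $\psi_0$ at $r$, and $r$ is not on the boundary of the set of minimizers of $g(\cdot,0)$.

Suppose that $\psi_0\ne0$. If $0$ minimizes \eqref{eq:profile} with $b=0$, the chain rule shows that $(\psi_0,x^T\psi_0)$ is a subgradient of $g$ at $(r,0)$. Every $(r',c)$ with $g(r',c)\le g(r,0)$ then satisfies $c\,x^T\psi_0\le\|\psi_0\|_2\|r'-r\|_2$. Hence the standard normal variable $x^T\psi_0/\|\psi_0\|_2$ lies in $[-\zeta_-(r),\zeta_+(r)]$. This gives the conditional bound.

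Suppose that $\psi_0=0$, so that $g(\cdot,0)$ is constant near $r$. If both thresholds are infinite, the bound is trivial. Otherwise, there is $(r',c)$ with $c\neq0$ and $g(r',c)\le g(r,0)$. For small $t>0$, write
\[
(r-tcx,\,tc)=t\,(r',c)+(1-t)\,(r_t,0),
\]
where $r_t\to r$ as $t\to0$. By convexity, \eqref{eq:profile} is no larger at $tc$ than at $0$. So $E_j$ does not occur. $\blacksquare$

The next lemma says that the normal $u$ behaves like a monotone score, although $g$ has no symmetry.

\begin{lemma}\label{le:mono}
If $\phi\in\CC^*$, then $[\phi]\ge-o_P(1)$.
\end{lemma}

{\bf Proof.} The functions $\phi$ satisfying the conclusion form a convex cone $\mathcal K$. It is closed because $\E([\phi]^2)\le\|\phi\|^2$.

Let $S$ be a bounded Borel set with $\Pb[\eps_1\in S]>0$, and let
\[
\phi_S(t)=\big(t-\E[\eps_1\mid\eps_1\in S]\big)\mathbf 1_S(t).
\]
Build $\eps'$ from $\eps$ by redrawing independently each coordinate that lies in $S$, from the conditional law on $S$. Condition on $(g,b,\sigma)$, on the set of these indices and on the other coordinates. Then $\eps$ and $\eps'$ are i.i.d. Hence
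\[
U=\Pb\big[g(\sigma\eps',b)\le g(\sigma\eps,b)\mid\eps,g,b,\sigma\big]
\]
satisfies $\Pb[U\le t]\le t$ for all $t>0$.

The event defining $U$ implies $u^T(\eps'-\eps)\le0$. Given $(\eps,g,b,\sigma)$, this variable has mean $-\sqrt n[\phi_S]$ and variance at most $\mathrm{diam}(S)^2$. On $\{[\phi_S]\le-\delta\}$, Chebyshev's inequality gives $U\le\mathrm{diam}(S)^2/(n\delta^2)$. The probability of this event thus tends to zero, and $\phi_S\in\mathcal K$.

Now let $a$ belong to the dual cone of $\mathcal K$. Then $a(\eps_1)$ and $\eps_1$ have a non-negative covariance given $\eps_1\in S$, for every such $S$. Take for $S$ two shrinking intervals of equal length around Lebesgue points $s<t$ of $a$ in $\{f>0\}$. We get $a(s)\le a(t)$, so $a\in\CC$. The bipolar theorem gives $\CC^*\subset\mathcal K$. $\blacksquare$

\begin{lemma}\label{le:compare}
Let $(\phi,q)$ be admissible, $0\le\lambda<\infty$ and $t<\Psi(\lambda)$. There is $\delta>0$, depending only on $\lambda$, $t$ and $\Psi$, with the following property. If $\|T\|<1$, $\|T-q\|<\delta$ and $r_0=\sigma\eps+\lambda|b|\,T(\eps)/\sqrt n$, then
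\[
\Pb[m_n>t]\ge\Pb[\zeta(r_0)\ge\lambda]-o(1).
\]
\end{lemma}

{\bf Proof.} Choose $\delta$ with $\lambda\delta<1$ and $(1-\lambda\delta)^2\Psi(\lambda)>t$. By the law of large numbers and Lemma~\ref{le:mono}, with probability tending to one,
\[
\|T(\eps)\|_2<\sqrt n,\qquad [T]\ge[q]-\delta,\qquad [q]\ge-\delta .
\]
If moreover $\zeta(r_0)\ge\lambda$, then $|\Lambda|\ge\lambda[T]$. This follows from \eqref{eq:link} when $\lambda>0$ and is trivial when $\lambda=0$. Hence $|\Lambda|\ge\lambda|[q]|-\lambda\delta$, and
\begin{equation}\label{eq:num}
\sqrt{1+\Lambda^2}\ge(1-\lambda\delta)\sqrt{1+\lambda^2[q]^2}.
\end{equation}

Put $q_n=q(\eps)/\sqrt n$ and $\phi_n=\phi(\eps)/\sqrt n$. The Cauchy--Schwarz inequality for the matrix $\mathrm{Id}+\lambda^2q_nq_n^T$ gives
\[
[\phi]^2\le\big(1+\lambda^2[q]^2\big)\left(\|\phi_n\|_2^2-\frac{\lambda^2(\phi_n^Tq_n)^2}{1+\lambda^2\|q_n\|_2^2}\right).
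\]
The last factor tends to $1/\Psi(\lambda)$ in probability. Lemma~\ref{le:mono} also gives $[\ell]\le[\phi]+o_P(1)$. Therefore
\[
[\ell]\le\sqrt{1+\lambda^2[q]^2}\ \big(\Psi(\lambda)^{-1/2}+o_P(1)\big).
\]
Where \eqref{eq:num} holds, we get $m_n\ge(1-\lambda\delta)^2\Psi(\lambda)-o_P(1)$. $\blacksquare$

\begin{lemma}\label{le:jensen}
Let $(\phi,q)$ be admissible. If $\xi$ takes values in $[0,\infty]$ and $\E\,\Pi(\xi)\ge\Pi(z)$, then $\E\,\Psi(\xi)\ge\Psi(z)$.
\end{lemma}

{\bf Proof.} The function $\Psi$ is convex and non-decreasing in $w=\lambda^2/(1+\lambda^2)$. The derivative of $w$ with respect to $\Pi(\lambda)$ is proportional to $\lambda e^{\lambda^2/2}/(1+\lambda^2)^2$. The logarithmic derivative of this expression is
\[
\frac1\lambda+\lambda-\frac{4\lambda}{1+\lambda^2}=\frac{(1-\lambda^2)^2}{\lambda(1+\lambda^2)}\ge0 .
\]
So $\Psi\circ\Pi^{-1}$ is convex and non-decreasing, and Jensen's inequality applies. $\blacksquare$

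\begin{lemma}\label{le:rank}
Let $a$ be a regular score and $0\le\lambda_n\to\lambda<\infty$. The minimizers of \eqref{eq:lasso} are root-$n$ consistent. The criterion deletes variable $j$ at level $\lambda/\|a\|$ at every $(\beta^0,\sigma)$, and everywhere
\[
R_j\le(\|a\|^2+\lambda^2)/\ip a\ell^2 .
\]
If $V$ is diagonal and the penalty is summed over $j$, these conclusions hold for all $j$.
\end{lemma}

{\bf Proof.} We use the asymptotic quadraticity of rank dispersions (\cite{Jae72}; \cite{HM11}, Section~3.5). Assume {\bf(E1)}, and that the centered design has maximal leverage tending to zero and normalized Gram matrix tending to $V$. Then, uniformly for bounded $h\in\R^p$,
\begin{equation}\label{eq:jaeckel}
D_a(\eps-\X h/\sqrt n)-D_a(\eps)=-h^TS_{n,a}+\tfrac12\ip a\ell\,h^TVh+o_P(1),
\end{equation}
where $S_{n,a}$ converges in law to $\mathcal N_p(0,\|a\|^2V)$. The design conditions hold almost surely under {\bf(D)}.

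The rest follows the argument of \cite{KF00}. Write $\beta=\beta^*+\sigma h/\sqrt n$ and $h=td+v$ with $v_j=0$, so that $h^TVh=t^2+v^TVv$. After centering and division by $\sigma$, the criterion converges in law to a strictly convex coercive function that separates in $t$ and $v$. Its part in $t$ is
\[
-\|a\|Nt+\tfrac12\ip a\ell\,t^2+
\begin{cases}\lambda|t|&\text{if }\beta_j^*=0,\\ \lambda\,\mathrm{sign}(\beta_j^*)\,t&\text{otherwise.}\end{cases}
\]
By convexity, the set of minimizers converges in law to the minimizer of the limit. This gives root-$n$ consistency and the bound on $R_j$.

Let $\beta_j^*=0$, remove the term $\lambda_n|t|$ and minimize over $v$. We obtain a convex function of $t$. By \eqref{eq:jaeckel} and comparison with difference quotients, both its one-sided derivatives at $0$ equal $-d^TS_{n,a}+o_P(1)$. The event $E_j$ occurs when they lie in $(-\lambda_n,\lambda_n)$. This gives the level $\lambda/\|a\|$.

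When $V$ is diagonal, the penalties on the other coordinates involve only $v$, and the proof is unchanged. $\blacksquare$

\end{document}
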